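# Vector Quantile Comparators: Rough Densities Slow Pointwise Estimation of Sufficiently Smooth Transport Maps Exactly in Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional quantile comparator (CQC) can be smooth even when the outcome distributions it compares are rough. We ask whether its own smoothness determines its estimation rate. We allow outcomes of any dimension $p$, for which the comparator is the conditional Brenier map.

Our model is a randomised trial with $d\ge0$ covariates whose density is bounded below. The untreated outcome density lives on a cube and is only assumed to lie in $[1/\lambda,\lambda]$. The comparator is bi-Lipschitz and $s$-smooth in the outcome, and $\gamma$-smooth in the covariates, with $s\ge4$ and $s>2+p/2+d/\min(\gamma,1)$. We prove that the minimax risk is
$$n^{-1/(2+d/\gamma+\nu/s)+o(1)}.$$
For integrated error, $\nu=\max\{p-2,0\}$. At an interior point, $\nu=\max\{p-2,\,2-2\kappa\}$, where $\kappa$ is the optimal De Giorgi–Nash exponent for scalar coefficients in $[1/\lambda,\lambda]$. The pointwise exponent therefore depends on the density bound exactly when $p\in\{2,3\}$. For bivariate outcomes, $\nu=2-\frac8\pi\arctan(1/\lambda)$. Our estimator keeps these rates with an estimated propensity score, under a slow rate condition on that estimate and a product condition on the nuisance errors.

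## 1 Introduction

Much of heterogeneous treatment effect estimation rests on the idea that an effect may be simpler than the outcomes it acts on. For the conditional average treatment effect this idea has a precise form: in a randomised trial, the optimal rate is set by the smoothness of the effect, however rough the two regression functions are (Kennedy, 2023). Kennedy et al. (2024) quantify what is lost when the propensity score is unknown.

Givens et al. (2024) introduced the CQC to obtain the same benefit for whole distributions. The CQC is the increasing map that carries the untreated outcome distribution to the treated one, given the covariates. Their pointwise error bound contains a density lower bound as a constant factor. Its rate, however, is governed by the smoothness of an auxiliary contrast of distribution functions, and they ask for a theory based on the smoothness of the CQC itself. Givens et al. (2026) give such bounds on an integrated loss for linearly parametrised comparators. Both papers treat scalar outcomes.

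Trials often record several outcomes at once. The natural comparator is then the conditional optimal transport map (Carlier et al., 2016; Tabak et al., 2019). Without covariates, Hütter and Rigollet (2021) found the integrated minimax rate for a smooth map, up to logarithms, with no smoothness assumed of the source density. Park et al. (2026) obtain minimax rates for conditional Brenier maps when the conditional laws are Hölder in the covariates in Wasserstein distance. For pointwise error, the closest work we know is Manole et al. (2023), who linearise the Monge–Ampère equation for smooth densities on the torus. We know of no pointwise minimax theory for $p\ge2$ in which only the map is smooth, even without covariates.

We give such a theory, and the answer differs from the scalar case. Under Assumption 1 and the smoothness condition (S) below, the minimax risk in a randomised trial is $n^{-1/(2+d/\gamma+\nu/s)+o(1)}$, with $\nu$ as follows.

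| Outcome dimension | Integrated error | Error at an interior point |
|---|---|---|
| $p=1$ | $0$ | $0$ |
| $p=2$ | $0$ | $2-\frac8\pi\arctan(1/\lambda)$ |
| $p=3$ | $1$ | $\max\{1,\,2-2\kappa_3(\lambda)\}$ |
| $p\ge4$ | $p-2$ | $p-2$ |

The pointwise entry for $p=3$ equals $1$ if $\lambda\le31/27$ and exceeds $1$ if $\lambda>1+\sqrt2$. With two or three outcomes, the density bound thus moves from the constant into the exponent.

Under these assumptions, we make three contributions.

- We construct a doubly robust estimator that attains these rates with no continuity of the densities in either the outcome or the covariates.
- We prove matching lower bounds. The pointwise bound holds even if the untreated distribution is revealed to the statistician.
- To obtain that bound, we show that the worst gradient concentration allowed by measurable scalar coefficients is nearly reproduced by coefficients that are smooth at the scale of the concentration.

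## 2 Set-up

We observe $n$ independent copies of $(Y,X,A)$. Here $Y\in\mathbb R^p$ is the outcome, $X\in\mathcal X=[0,1]^d$ the covariates and $A\in\{0,1\}$ the treatment. Write $\pi_1(x)=\mathbb P(A=1\mid X=x)$ and $\pi_0=1-\pi_1$. Let $P_0(\cdot|x)$ and $P_1(\cdot|x)$ be the laws of $Y$ given $X=x$ in the two arms. The case $d=0$ is the two-sample transport problem, with binomial group sizes.

Put $\mathcal Y=[0,1]^p$ and $\bar\gamma=\min(\gamma,1)$. We write $B(z,r)$ for a Euclidean ball and $B_r=B(0,r)$. We write $\|f\|_S$ for the $L^2$ norm on a set $S$, and $[f]_r$ for the root mean square of $f$ over $B_r$. The Hölder space $C^t$ consists of functions with $\lceil t\rceil-1$ bounded derivatives, the last being Hölder of order $t-\lceil t\rceil+1$. Constants $c,C$ depend only on the model parameters and on quantities declared fixed.

### 2.1 Introducing the vector comparator

**Definition 1 (Vector CQC).** The comparator $g^*(\cdot|x)$ is the gradient of a convex function that pushes $P_0(\cdot|x)$ forward to $P_1(\cdot|x)$.

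In our setting it exists and is almost everywhere unique (Brenier, 1991). For $p=1$ it is the CQC.

Fix $s>1$, $\gamma>0$ and $L>1$. Let $\mathcal G$ be the set of continuous $g:\mathbb R^p\times\mathcal X\to\mathbb R^p$ such that each $g(\cdot|x)$ is a gradient and
$$L^{-1}I\preceq\nabla_yg\preceq LI,\qquad \sup_{x}\|\nabla_yg(\cdot|x)-I\|_{C^{s-1}}\le L,\qquad\sup_{y\in\mathcal Y}\|g(y|\cdot)-y\|_{C^\gamma}\le L.$$
Supremum norms of comparators are taken over $\mathcal Y\times\mathcal X$.

**Assumption 1.** For fixed $\xi\in(0,1/2]$ and $\lambda\ge1$:

(a) $X$ has a density that is at least $\xi$, and $\xi\le\pi_1\le1-\xi$.

(b) $P_0(\cdot|x)$ is supported on $\mathcal Y$ and has a measurable density $\rho(y|x)\in[1/\lambda,\lambda]$ there.

(c) $g^*$ extends to an element of $\mathcal G$.

For the upper bounds we also require
$$s\ge4\qquad\text{and}\qquad s>2+p/2+d/\bar\gamma.\tag{S}$$

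### 2.2 Exploring rough densities

We first explain informally why elliptic equations appear. Perturbing the identity map by $t\nabla v$ changes the transported density by about $-t\operatorname{div}(\rho\nabla v)$. Where $v$ solves $\operatorname{div}(\rho\nabla v)=0$, the perturbation is invisible to first order. Estimation at a point is therefore hard if such a solution can have a large gradient there.

Call a measurable scalar function $a$ *admissible* if $1/\lambda\le a\le\lambda$. An *$a$-solution* is a weak solution of $\operatorname{div}(a\nabla v)=0$.

**Definition 2 (De Giorgi–Nash exponent).** For $0<r\le1$ let
$$M(r)=\sup\frac{\|\nabla v\|_{B_r}}{\|\nabla v\|_{B_1}},\qquad\Gamma(r)=r^{-p/2}M(r),$$
where the supremum is over admissible $a$ and non-constant $a$-solutions $v\in H^1(B_1)$. Set
$$\kappa=\kappa_p(\lambda)=1+\lim_{r\downarrow0}\frac{\log\Gamma(r)}{\log r}.$$

By the inequalities of Caccioppoli and Morrey, $\kappa$ is the supremum of the Hölder exponents for which all such solutions satisfy a uniform interior estimate.

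**Proposition 1.** The limit exists and $0<\kappa\le1$. For every $\iota>0$,
$$r^{\kappa-1}\le\Gamma(r)\le C_\iota\, r^{\kappa-1-\iota},\tag{1}$$
and $M(2r)\le CM(r)$ for $r\le1/4$. Moreover:

- $\kappa=1$ if $p=1$ or $\lambda=1$;
- $\kappa_2(\lambda)=\frac4\pi\arctan(1/\lambda)$;
- $\kappa_3(\lambda)\le\kappa_2(\lambda)$, and $\kappa_3(\lambda)\ge1/2$ if $\lambda\le31/27$.

These facts are classical or elementary. The planar value is due to Piccinini and Spagnolo (1972), and it is attained by the following known example.

**Example (Checkerboard).** Let $p=2$ and $\tan(\beta\pi/4)=1/\lambda$ with $\beta\in(0,1]$. In polar coordinates $(r,\vartheta)$, take
$$a=\lambda,\quad v=r^\beta\frac{\cos(\beta\vartheta)}{\cos(\beta\pi/4)}\quad\text{for }|\vartheta|\le\tfrac\pi4,$$
$$a=\frac1\lambda,\quad v=r^\beta\frac{\sin(\beta(\pi/2-\vartheta))}{\sin(\beta\pi/4)}\quad\text{for }\tfrac\pi4<\vartheta<\tfrac{3\pi}4.$$
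Extend these by $a(-y)=a(y)$ and $v(-y)=-v(y)$. The function $v$ is harmonic in each sector, and its values and fluxes match across the rays. It is therefore an $a$-solution, and its gradient grows like $r^{\beta-1}$ at the origin.

## 3 Estimation procedure

For $k\in\{\kappa,1\}$ define
$$\nu(k)=\max\{p-2,\,2-2k\},\qquad\alpha(k)=\frac1{2+d/\gamma+\nu(k)/s},\qquad w_n=n^{-\alpha(k)/s}.$$
We use $k=\kappa$ for pointwise error and $k=1$ for integrated error. The procedure has two parts:

- obtain a crude preliminary estimate;
- improve it a bounded number of times by regressing a pseudo-outcome on the covariates.

The use of pseudo-outcomes follows Kennedy (2023) and Givens et al. (2024). The elliptic linearisation is of the kind used by Manole et al. (2023). Shrinking the smoothing scale along a Newton iteration is an idea of Nash and Moser (Moser, 1961).

### 3.1 Correcting a preliminary comparator

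The linearised equation has coefficient $\rho$, which cannot be estimated uniformly well under Assumption 1. We avoid estimating it by mollifying the test function. The mollifier can then be moved onto the density, up to a commutator as in Friedrichs (1944). The mollified density can be estimated and, away from the boundary, obeys the same bounds as $\rho$.

Given a small scale $w$, set $\eta=w^2$ and $h=w^{s/\gamma}$. Partition $\mathcal X$ into equal cubes $Q$ with centres $x_Q$ and side $\ell\asymp hw^{2/\bar\gamma}$. We use three standard smoothers.

- $m_\eta=\eta^{-p}m(\cdot/\eta)$, where $m$ is an even smooth probability density supported in $B_1$.
- For $z\in\mathcal Y$, $K_z$ is the polynomial projection kernel of degree $\lceil s\rceil$ on $\mathcal Y\cap B(z,w)$, with one argument set to $z$. Thus $|K_z|\le Cw^{-p}$ and $|\int K_zf-f(z)|\le Cw^s\|f\|_{C^s}$.
- $\omega_Q(x)$ are local polynomial weights of degree $\lceil\gamma\rceil$ on the centres within distance $h$ of $x$. Thus $|\omega_Q|\le C(\ell/h)^d$, $\sum_Q|\omega_Q|\le C$ and $|\sum_Q\omega_Q(x)f(x_Q)-f(x)|\le Ch^\gamma\|f\|_{C^\gamma}$.

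Let $\hat\pi_1=1-\hat\pi_0$ and $\hat\rho$ be nuisance estimates, and let $\tilde g\in\mathcal G$. For $G\in H^1(\mathcal Y)$, extend $G$ to $\mathbb R^p$ by even reflections and put $H=m_\eta*G$. The pseudo-outcome is
$$\varphi_G(Y,X,A)=\frac{2A-1}{\hat\pi_A(X)}\Big\{H(\tilde Y)-\int_{\mathcal Y}H(y)\hat\rho(y|X)\,dy\Big\},$$
where $\tilde Y=Y$ if $A=0$ and $\tilde Y=\tilde g^{-1}(Y|X)$ if $A=1$.

**Algorithm 1 (One correction).** The inputs are $\tilde g$, $w$ and two folds of data. Empty averages are zero.

1. For each $Q$, average $(1-A)m_\eta(y-Y)/\hat\pi_0(X)$ over first-fold observations with $X\in Q$. Clip the result to $[1/\lambda,\lambda]$ and call it $\hat a_Q(y)$.
2. Put $W_Q=\{\nabla_y\tilde g(\cdot|x_Q)\}^{-1}$ and $\mathcal E_Q(v,\zeta)=\int_{\mathcal Y}\hat a_Q\nabla v^\top W_Q\nabla\zeta$. For $z\in\mathcal Y$ and $i\le p$, let $G_{Q,z,i}\in H^1(\mathcal Y)$ be the mean-zero solution of
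$$\mathcal E_Q(G,\zeta)=\int K_z\,\partial_i\zeta\qquad\text{for all }\zeta\in H^1(\mathcal Y).\tag{2}$$
3. Let $\bar\varphi_{Q,z,i}$ be the average of $\varphi_{G_{Q,z,i}}$ over second-fold observations with $X\in Q$.
4. Return $\check g_i(z|x)=\tilde g_i(z|x)+\sum_Q\omega_Q(x)\bar\varphi_{Q,z,i}$.

### 3.2 Finite sample bound for one correction

**Assumption 2.** The functions $\hat\pi_1\in[\xi,1-\xi]$ and $\hat\rho\in[0,\lambda]$ are fixed, or are fitted on independent data on which we condition. They satisfy
$$\|\hat\pi_1-\pi_1\|_\infty\le w_n,\qquad\|\hat\pi_1-\pi_1\|_\infty\,\|\hat\rho-\rho\|_\infty\le w_n^{s+1-k}.$$

In a randomised trial this holds with $\hat\pi_1=\pi_1$ and $\hat\rho\equiv1$. The second inequality is the product condition that expresses double robustness.

Let $\mathcal N$ be a regular grid in $\mathcal Y\times\mathcal X$ with mesh of order $n^{-1/\bar\gamma}$. Let $\mathcal Y'$ denote any fixed compact subset of $(0,1)^p$.

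**Proposition 2.** Suppose that Assumptions 1 and 2 and (S) hold. There is $\theta_0\in(0,\min\{\kappa,1/2\})$, depending only on $p,\lambda,L$, with the following property. Fix $c>0$. Suppose that both folds have size at least $cn$ and that the fixed input $\tilde g\in\mathcal G$ satisfies
$$\|\tilde g-g^*\|_\infty\le\varepsilon,\qquad w_n\le w\le n^{-c},\qquad w^{s-k}\le\varepsilon\le w^3.$$
Then for large $n$, with probability at least $1-C/n$,
$$|\check g(z|x)-g^*(z|x)|\le C(\log n)^3w^\theta\varepsilon\tag{3}$$
in both of the following cases:

(i) $\theta=\theta_0$, for all $(z,x)\in\mathcal N$;

(ii) $\theta\in(0,\kappa)$ is fixed, for all $(z,x)\in\mathcal N$ with $z\in\mathcal Y'$.

Case (i) makes the correction a contraction up to the boundary. Case (ii) supplies the sharp gain in the last step.

### 3.3 Estimating the comparator

Lemma 7 in the appendix gives a preliminary estimate $\tilde g_0\in\mathcal G$ whose error is at most $\varepsilon_0=n^{-c_0}$ with high probability. Decrease $c_0>0$ if necessary so that $\varepsilon_0\ge w_n^{s-k}$. Define
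$$w^{(j)}=\max\{\varepsilon_j^{1/3},\,w_n\},\qquad\varepsilon_{j+1}=\max\{(w^{(j)})^{\theta_0/2}\varepsilon_j,\ w_n^{s-k}\}.$$
Let $J$ be the first index with $\varepsilon_J=w_n^{s-k}$. All these quantities are fixed powers of $n$, and until the floor is reached each step gains at least the factor $(w^{(0)})^{\theta_0/2}$. Hence $J$ is finite and does not depend on $n$.

**Algorithm 2 (Comparator estimate).**

1. Split the data into $2J+3$ folds of nearly equal size, and compute $\tilde g_0$ on the first.
2. For $j=0,\dots,J-1$, run Algorithm 1 with $(\tilde g_j,w^{(j)})$ on two fresh folds. Let $\tilde g_{j+1}\in\mathcal G$ minimise the maximum distance to its output over $\mathcal N$, to within $1/n$.
3. Run Algorithm 1 with $(\tilde g_J,w_n)$ on the last two folds. Project the output onto a fixed ball containing $g(\mathcal Y|x)$ for all $g\in\mathcal G$ and $x\in\mathcal X$. Call the result $\hat g$.

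Approximate minimisers are taken from a countable dense subset of $\mathcal G$, so they can be chosen measurably. Write $\hat g_{\mathcal N}$ for $\hat g$ evaluated at the nearest point of $\mathcal N$.

### 3.4 Accuracy of the comparator estimate

**Theorem 3.** Suppose that Assumptions 1 and 2 and (S) hold, and fix $\iota>0$. With $k=\kappa$,
$$\mathbb E\sup_{\mathcal Y'\times\mathcal X}|\hat g_{\mathcal N}-g^*|\le Cn^{-\alpha(\kappa)+\iota}.$$
With $k=1$,
$$\mathbb E\|\hat g-g^*\|_{\mathcal Y\times\mathcal X}^2\le Cn^{-2\alpha(1)}\log n.$$

## 4 Lower bounds and minimax exponents

Fix a known propensity score and a point $(y_0,x_0)\in(0,1)^p\times\mathcal X$. Define
$$R_n^{\rm pt}=\inf_{\hat g}\sup\,\mathbb E|\hat g(y_0|x_0)-g^*(y_0|x_0)|,\qquad R_n^{\rm int}=\inf_{\hat g}\sup\big(\mathbb E\|\hat g-g^*\|^2_{\mathcal Y\times\mathcal X}\big)^{1/2},$$
with suprema over the distributions satisfying Assumption 1.

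**Theorem 4.** Let $s\ge3$ and fix $\iota>0$. Then for large $n$,
$$R_n^{\rm int}\ge cn^{-\alpha(1)},\qquad R_n^{\rm pt}\ge cn^{-\alpha(\kappa)-\iota}.$$
The second bound is witnessed by two distributions with a common untreated density, which may depend on $n$ but does not depend on $x$.

Theorems 3 and 4 together give our main result.

**Theorem 5.** Under (S),
$$R_n^{\rm int}=n^{-\alpha(1)+o(1)},\qquad R_n^{\rm pt}=n^{-\alpha(\kappa_p(\lambda))+o(1)}.$$
The pointwise exponent is a non-constant function of $\lambda$ if and only if $p\in\{2,3\}$.

The last sentence and the table in Section 1 follow from Proposition 1. For $p\ge4$ we have $2-2\kappa<2\le p-2$. For $p=3$, note that $\kappa_2(\lambda)<1/2$ exactly when $\lambda>\cot(\pi/8)=1+\sqrt2$.

For bivariate outcomes, every $\lambda>1$ causes a polynomial loss. As $\lambda\to\infty$, the pointwise exponents for $p=2$ and $p=3$ both tend to the exponent for $p=4$. By Theorem 4, better estimation of the untreated distribution cannot repair this loss.

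## 5 Limitations

The upper bounds need (S), and we do not know whether further regimes appear for smaller $s$. We determine exponents and leave factors of order $n^{o(1)}$ open. The sharp pointwise result concerns interior outcomes, and it describes the worst case over the density class. A particular density may be easier.

For $p=3$ the exponent is identified through $\kappa_3(\lambda)$, for which we have bounds but no formula. The estimator uses the model parameters, including $\kappa$, and we make no claim about its computational cost. Assumption 2 is sufficient in observational studies, but we have not shown it to be necessary.

## 6 Conclusion

For sufficiently smooth comparators in a randomised trial, the integrated rate depends only on the comparator's smoothness and on the dimensions. The same holds at an interior point when there is one outcome or there are at least four. With two or three outcomes, the pointwise rate also depends on the range of the untreated density, through the optimal exponent in the De Giorgi–Nash theorem.

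## References

- Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.
- Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector quantile regression: an optimal transport approach. *Ann. Statist.* 44.
- Friedrichs, K. O. (1944). The identity of weak and strong extensions of differential operators. *Trans. Amer. Math. Soc.* 55.
- Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.
- Givens, J., Reeve, H. W. J., Liu, S. and Reluga, K. (2024). Conditional outcome equivalence: a quantile alternative to CATE. *NeurIPS*; arXiv:2410.12454.
- Givens, J., Liu, S., Reeve, H. W. J. and Reluga, K. (2026). Direct doubly robust estimation of conditional quantile contrasts. arXiv:2601.19666.
- Grüter, M. and Widman, K.-O. (1982). The Green function for uniformly elliptic equations. *Manuscripta Math.* 37.
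- Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.
- Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Statist.* 17.
- Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.
- Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2023). Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.
- Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17.
- Moser, J. (1961). A new technique for the construction of solutions of nonlinear differential equations. *Proc. Natl. Acad. Sci.* 47.
- Park, S., Moon, K.-S. and Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
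- Piccinini, L. C. and Spagnolo, S. (1972). On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa* 26.
- Tabak, E. G., Trigila, G. and Zhao, W. (2019). Data driven conditional optimal transport. arXiv:1910.11422.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

## A Additional details

Besides the Poincaré, Caccioppoli and interior Schauder estimates, we use the following published facts.

**(F1) De Giorgi–Nash** (Gilbarg and Trudinger, 2001, Chapter 8, combined with Caccioppoli's inequality). Let $v$ solve a uniformly elliptic equation $\operatorname{div}(\mathsf A\nabla v)=0$ in $B_R$, with $\mathsf A$ bounded and measurable. Then
$$\|\nabla v\|_{B_r}\le C(r/R)^{p/2-1+\theta_0}\|\nabla v\|_{B_R}\qquad(r\le R).$$
Here $C$ and $\theta_0>0$ depend only on $p$ and the ellipticity bounds.

**(F2) Meyers (1963)**, combined with Hölder's inequality. There are $C,c>0$, depending only on $p$ and $\lambda$, such that
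$$\|\nabla v\|_S\le C(|S|/R^p)^c\|\nabla v\|_{B_{2R}}$$
for every admissible $a$, every $a$-solution $v$ in $B_{2R}$ and every measurable $S\subset B_R$.

**(F3) Piccinini and Spagnolo (1972).** For $p=2$ and admissible $a$, every $a$-solution in $B_1$ satisfies $\|v\|_{C^\beta(B_{1/2})}\le C_\lambda\|v\|_{B_1}$, where $\beta=\frac4\pi\arctan(1/\lambda)$.

**(F4) Potential estimate** (Gilbarg and Trudinger, 2001, Lemma 7.16). If $G\in H^1(\mathcal Y)$ has mean zero, then $|G(y)|\le C\int_{\mathcal Y}|y-y'|^{1-p}|\nabla G(y')|\,dy'$ almost everywhere. In particular $\|G\|_1\le C\|\nabla G\|_1$.

**(F5) Interpolation.** On a unit cube, $\|\nabla f\|_\infty\le C(r^{-1}\|f\|_\infty+r^{t-1}\|f\|_{C^t})$ for $t>1$ and $0<r\le1$.

## B Additional theory

### B.1 Proof of Proposition 1

Rescaling gives $\Gamma(rr')\le\Gamma(r)\Gamma(r')$. Also $1\le\Gamma(r)\le r^{-p/2}$, where the lower bound comes from linear functions. Fekete's lemma gives the limit, the bounds (1) and $\kappa\le1$. Fact (F1) gives $\kappa>0$.

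For the doubling bound, cover $B_{2r}$ by boundedly many balls $B(z,r/2)$ with $z\in B_{2r}$. Then apply the definition of $M$ in each $B(z,1/2)\subset B_1$.

If $p=1$, then $av'$ is constant, so $\Gamma\le\lambda^2$ and $\kappa=1$. If $p=2$, then (F3) with the Caccioppoli and Poincaré inequalities gives $M(r)\le Cr^\beta$, and the checkerboard gives $M(r)\ge r^\beta$. Extending planar solutions constantly in a third variable shows that $\kappa_3\le\kappa_2$.

Finally, let $v_0$ be harmonic in $B_1$ with the boundary values of an $a$-solution $v$. Then
$$\|\nabla(v-v_0)\|_{B_1}^2=\int_{B_1}(1-a)\nabla v\cdot\nabla(v-v_0),$$
so $\|\nabla(v-v_0)\|_{B_1}\le(\lambda-1)\|\nabla v\|_{B_1}$. Since $|\nabla v_0|^2$ is subharmonic and $\|\nabla v_0\|_{B_1}\le\|\nabla v\|_{B_1}$, we get
$$r^{p/2-1+\kappa}\le M(r)\le r^{p/2}+\lambda-1.$$
For $\lambda=1$ this gives $\kappa=1$. For $p=3$, $r=4/9$ and $\lambda\le31/27$, the right side is at most $r$, so $\kappa\ge1/2$. ∎

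### B.2 Bounds on the test functions

Let $\partial_\eta$ be the set of points of $\mathcal Y$ within distance $\eta$ of its boundary. Unmarked norms of $G$ are over $\mathcal Y$. The next lemma is a Green function estimate of a standard type; compare Grüter and Widman (1982).

**Lemma 6.** There is $\theta_0\in(0,\min\{\kappa,1/2\})$ such that the following holds for every admissible $\hat a_Q$ and every $\tilde g\in\mathcal G$. Suppose that either (i) $\theta=\theta_0$ and $z\in\mathcal Y$, or (ii) $\theta\in(0,\kappa)$ is fixed and $z\in\mathcal Y'$. Then for small $w$, the solution $G$ of (2) satisfies
$$\|\nabla G\|_1\le Cw^{\theta-1},\qquad\|\nabla G\|_{L^1(\partial_\eta)}\le Cw^\theta,\qquad\|G\|_2\le C\log^{3/2}(1/w)\,(w^{\theta-1}+w^{1-p/2}).$$

*Proof.* **Energy decay.** Suppose that $\mathcal E_Q(v,\zeta)=0$ for all $\zeta\in H^1(\mathcal Y)$ vanishing outside $B(z,R)$. We claim that
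$$\|\nabla v\|_{\mathcal Y\cap B(z,r)}\le C(r/R)^{p/2-1+\theta}\|\nabla v\|_{\mathcal Y\cap B(z,R)}\qquad(r\le R\le2\sqrt p).\tag{4}$$
It suffices to treat $R$ below a fixed constant.

In case (i), reflect $v$ evenly across the faces of $\mathcal Y$ and reflect the coefficient matrix accordingly. The folding map onto $\mathcal Y$ is 1-Lipschitz and fixes $z$. The extension therefore solves a uniformly elliptic equation in all of $B(z,R)$. Fact (F1) gives (4), and we decrease $\theta_0$ if necessary.

In case (ii), an affine change of variables moves $z$ to $0$ and turns $W_Q(z)$ into $I$. The scalar coefficient stays admissible, and $|W_Q-I|\le CR$ on $B_R$. Let $v_0$ solve the equation with $W_Q$ replaced by $I$, with the boundary values of $v$ on $\partial B_R$. Testing with $v-v_0$ gives $\|\nabla(v-v_0)\|_{B_R}\le CR\|\nabla v\|_{B_R}$. Hence
$$\|\nabla v\|_{B_{tR}}\le\{M(t)(1+CR)+CR\}\|\nabla v\|_{B_R}.$$
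By (1), we can fix $t<1$ with $M(t)\le\frac14t^{p/2-1+\theta}$. For small $R$ the factor in braces is at most $t^{p/2-1+\theta}$. Iterating gives (4).

**Duality.** Equation (2) gives $\|\nabla G\|_2\le C\|K_z\|_2\le Cw^{-p/2}$. Let $R\ge w$, and let $F$ be a vector field of unit $L^2$ norm supported in $\mathcal Y\setminus B(z,R)$. Let $v$ solve $\mathcal E_Q(v,\zeta)=\int F\cdot\nabla\zeta$ for all $\zeta$. Then $\|\nabla v\|_2\le C$, and by symmetry and (4),
$$\Big|\int F\cdot\nabla G\Big|=\Big|\int K_z\partial_iv\Big|\le Cw^{-p/2}(w/R)^{p/2-1+\theta}.$$
Partition $\mathcal Y$ into $S_w=\mathcal Y\cap B(z,w)$ and the shells $S_R=\mathcal Y\cap B(z,R)\setminus B(z,R/2)$, for $R=2w,4w,\dots$ up to $2\sqrt p$. We have shown that
$$\|\nabla G\|_{S_R}\le Cw^{\theta-1}R^{1-\theta-p/2}.\tag{5}$$

**Summation.** Cauchy–Schwarz gives $\|\nabla G\|_1\le Cw^{\theta-1}\sum_RR^{1-\theta}\le Cw^{\theta-1}$.

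Since $|S_R\cap\partial_\eta|\le Cw^2R^{p-1}$, it also gives $\|\nabla G\|_{L^1(\partial_\eta)}\le Cw^\theta\sum_RR^{1/2-\theta}$, where the sum is over shells that meet $\partial_\eta$. This sum is bounded in case (i) because $\theta<1/2$. It is bounded in case (ii) because only $R\ge c$ contribute.

For the last bound, use (F4). For the contribution of $S_R$, split the kernel $|y|^{1-p}1\{|y|\le\sqrt p\}$ at $|y|=R$. The inner part has $L^1$ norm at most $CR$. The outer part has $L^2$ norm at most $C\log^{1/2}(1/w)(1+R^{1-p/2})$. By Young's inequality and (5), the contribution to $\|G\|_2$ is at most
$$C\log^{1/2}(1/w)\,(R+R^{p/2})\|\nabla G\|_{S_R}\le C\log^{1/2}(1/w)\,(w^{\theta-1}+w^{1-p/2}).$$
There are $O(\log(1/w))$ shells. ∎

### B.3 Proof of Proposition 2

**Step 1: cell counts and densities.** Write $\nu=\nu(k)$. Since $w\ge w_n$, we have
$$nh^d\ge w^{-2s-\nu}.\tag{6}$$
As $\nu\ge p-2$, condition (S) gives $n\ell^d\eta^p\ge cw^{-2-c'}$ for some $c'>0$. By Chernoff's bound, with probability at least $1-C/n$ every cell contains at least $cn\ell^d$ observations of each fold.

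Let $\rho_Q(y)=\mathbb E[\rho(y|X)\mid X\in Q]$, extended by zero outside $\mathcal Y$. Given the cell labels, the unclipped average in Algorithm 1 has mean $m_\eta*\rho_Q+O(w)$, by Assumption 2. Bernstein's inequality on a grid of polynomial size, together with the Lipschitz continuity of $m_\eta$, bounds its uniform deviation by $C\{\log n/(n\ell^d\eta^p)\}^{1/2}\le w$.

On $\mathcal Y\setminus\partial_\eta$ we have $m_\eta*\rho_Q\in[1/\lambda,\lambda]$, so clipping does not increase the error. With probability at least $1-C/n$, therefore,
$$|\hat a_Q-m_\eta*\rho_Q|\le Cw\quad\text{on }\mathcal Y\setminus\partial_\eta,\text{ for every }Q.\tag{7}$$
From now on we condition on the first fold and on the cell labels of the second, and we work on these events.

**Step 2: the displacement.** Put
$$\Delta=g^*-\tilde g,\qquad D(y,x)=\tilde g^{-1}(g^*(y|x)|x)-y,\qquad V_Q(y)=W_Q(y)\Delta(y|x_Q).$$
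Since $w^s=h^\gamma\le\varepsilon$, fact (F5) gives $|\nabla_y\Delta|\le C\varepsilon/w$. We also have
$$|\Delta(y|x)-\Delta(y|x')|\le C\varepsilon(|x-x'|/h)^{\bar\gamma}.$$
This follows directly from the Hölder bound if $\gamma\le1$, and from (F5) if $\gamma>1$.

For $x\in Q$ we have $|\tilde g(\cdot|x)-\tilde g(\cdot|x_Q)|\le Cw^2$ on $\mathcal Y$. By (F5), the Jacobians of these two maps differ by at most $Cw$. Finally, $|D|\le L\varepsilon$ and $D=(\nabla_y\tilde g)^{-1}\Delta+O(\varepsilon^2)$. Hence on $\mathcal Y\times Q$,
$$|D-V_Q|\le Cw\varepsilon,\qquad|V_Q|\le C\varepsilon,\qquad|\nabla V_Q|\le C\varepsilon/w.\tag{8}$$

**Step 3: the mean of the pseudo-outcome.** Let $G\in H^1(\mathcal Y)$ be any function with mean zero. Direct calculation gives
$$\mathbb E[\varphi_G\mid X=x]=\frac{\pi_1}{\hat\pi_1}\int_{\mathcal Y}\{H(y+D)-H(y)\}\rho(y|x)\,dy+\Big(\frac{\pi_1}{\hat\pi_1}-\frac{\pi_0}{\hat\pi_0}\Big)\int_{\mathcal Y}H\,(\rho-\hat\rho)\,dy.$$
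The second term is $O(w\varepsilon\|\nabla G\|_1)$, by Assumption 2, (F4) and the inequality $w_n^{s+1-k}\le w\varepsilon$.

For the first term, note that $|D|\le Lw^3\le\eta$ for large $n$. Taylor's theorem then gives
$$|H(y+D)-H(y)-\nabla H(y)\cdot D|\le C\varepsilon^2\eta^{-p-1}\int_{B(y,2\eta)}|\nabla G|.$$
The right side integrates to at most $C\varepsilon^2\eta^{-1}\|\nabla G\|_1\le Cw\varepsilon\|\nabla G\|_1$. Replacing $D$ by $V_Q$ and $\pi_1/\hat\pi_1$ by $1$ causes errors of the same order. Averaging over $X\in Q$ and using that $m_\eta$ is even, we obtain
$$\mathbb E[\varphi_G\mid X\in Q]=\int_{\mathbb R^p}\nabla G\cdot\{m_\eta*(V_Q\rho_Q)\}+O(w\varepsilon\|\nabla G\|_1).$$

On $\mathcal Y\setminus\partial_\eta$, bounds (7) and (8) give
$$m_\eta*(V_Q\rho_Q)=V_Q\,(m_\eta*\rho_Q)+O(\eta\varepsilon/w)=\hat a_QV_Q+O(w\varepsilon).$$
The rest of the support of this convolution lies within $\eta$ of $\partial\mathcal Y$. There the convolution is $O(\varepsilon)$, and the region folds into $\partial_\eta$ with bounded multiplicity. Consequently the linear functional
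$$\Lambda_Q(G)=\mathbb E[\varphi_G\mid X\in Q]-\int_{\mathcal Y}\hat a_Q\nabla G^\top W_Q\,\Delta(\cdot|x_Q)$$
satisfies
$$|\Lambda_Q(G)|\le C\varepsilon\big(w\|\nabla G\|_1+\|\nabla G\|_{L^1(\partial_\eta)}\big).\tag{9}$$

Now take $G=G_{Q,z,i}$. Since $\Delta(\cdot|x_Q)$ is a gradient, (2) shows that the integral in $\Lambda_Q$ equals $\int K_z\Delta_i(\cdot|x_Q)=\Delta_i(z|x_Q)+O(w^s)$. Summing with the weights $\omega_Q(x)$ gives
$$\mathbb E\check g_i(z|x)-g_i^*(z|x)=\sum_Q\omega_Q(x)\Lambda_Q(G_{Q,z,i})+O(w^s).\tag{10}$$
By (9) and Lemma 6, this is $O(w^\theta\varepsilon)$. Here we also used $w^s\le w^k\varepsilon\le w^\theta\varepsilon$.

**Step 4: the stochastic error.** Given $(X,A)$, the variable $\tilde Y$ lies in $[-1,2]^p$ and has density at most $\lambda L^{2p}$. Hence
$$\mathbb E[\varphi_G^2\mid X\in Q]\le C\|G\|_2^2,\qquad|\varphi_G|\le C\eta^{-p/2}\|G\|_2.\tag{11}$$
Each observation enters $\check g_i(z|x)$ with a coefficient of size at most $C/(nh^d)$, and the absolute coefficients sum to at most $C$. Also $nh^d\eta^p\ge1$. Apply Bernstein's inequality and a union bound over $\mathcal N$. With probability at least $1-C/n$, the deviation from the mean at each $(z,x)\in\mathcal N$ is at most
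$$C(\log n)(nh^d)^{-1/2}\max_Q\|G_{Q,z,i}\|_2.$$
By (6) and Lemma 6, this is at most
$$C(\log n)^3w^{s+\nu/2}(w^{\theta-1}+w^{1-p/2})\le C(\log n)^3w^{s-k+\theta}\le C(\log n)^3w^\theta\varepsilon.$$
The first inequality uses $\nu/2\ge1-k$, $\nu/2\ge p/2-1$ and $\theta\le k$. This proves (3). ∎

### B.4 Proof of Theorem 3

**Lemma 7 (Preliminary estimate).** Under Assumptions 1 and 2, there are $c_0>0$ and an estimator $\tilde g_0\in\mathcal G$, computed from any fixed fraction of the sample, such that $\|\tilde g_0-g^*\|_\infty\le n^{-c_0}$ with probability at least $1-C/n$. The exponent $c_0$ does not depend on the fraction.

*Proof.* Partition $\mathcal X$ into cells $Q$ with side of order $n^{-1/(2d+2)}$. With probability at least $1-C/n$, each contains at least $c\sqrt n$ observations.

For $t\in\{0,1\}$, let $\hat P_{Q,t}$ be the cell average of $1\{A=t\}\delta_Y/\hat\pi_t(X)$. Let $P_{Q,t}$ be the average of $P_t(\cdot|X)$ given $X\in Q$. Write $d_{\rm BL}$ for the bounded Lipschitz distance. All outcomes lie in a fixed ball. Approximating Lipschitz functions by step functions and using Hoeffding's inequality and Assumption 2 gives
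$$\max_{Q,t}d_{\rm BL}(\hat P_{Q,t},P_{Q,t})\le Cn^{-c}$$
with probability at least $1-C/n$.

Choose $\tilde g_0\in\mathcal G$ to minimise $\max_Qd_{\rm BL}(g(\cdot|x_Q)_\#\hat P_{Q,0},\hat P_{Q,1})$ to within $1/n$. At $g^*$ this criterion is at most $Cn^{-c}$, after decreasing $c$. Write $T=g^*(\cdot|x_Q)$ and $T'=\tilde g_0(\cdot|x_Q)$. The triangle inequality gives $d_{\rm BL}(T'_\#P_{Q,0},T_\#P_{Q,0})\le Cn^{-c}$.

We now use the usual strong convexity argument, as in Hütter and Rigollet (2021). Let $\psi$ and $\psi'$ be the convex conjugates of potentials of $T$ and $T'$. Both are $1/L$-strongly convex, and $\nabla\psi(T(y))=y=\nabla\psi'(T'(y))$. Adding the two strong convexity inequalities shows that $f=\psi-\psi'$ satisfies
$$f(T'(y))-f(T(y))\ge|T'(y)-T(y)|^2/L.$$
The function $f$ is $C$-Lipschitz on the fixed ball. Integrating against $P_{Q,0}$ gives $\|T'-T\|_{\mathcal Y}^2\le Cn^{-c}$. Since $T'-T$ is bounded and Lipschitz, $\sup_{\mathcal Y}|T'-T|^{p+2}\le C\|T'-T\|_{\mathcal Y}^2$. Hölder continuity in $x$ extends the resulting polynomial bound from the cell centres to all of $\mathcal X$. ∎

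**Pointwise bound.** Since $s-k\ge3$, the schedule satisfies $(w^{(j)})^{s-k}\le\varepsilon_j\le(w^{(j)})^3$ for all $j\le J$, and $w^{(J)}=w_n$. Suppose that $\|\tilde g_j-g^*\|_\infty\le\varepsilon_j$. Then case (i) of Proposition 2 gives, for large $n$,
$$\|\tilde g_{j+1}-g^*\|_\infty\le C(\log n)^3(w^{(j)})^{\theta_0}\varepsilon_j+C/n\le\varepsilon_{j+1}.$$
By induction, for either value of $k$, with probability at least $1-C/n$,
$$\|\tilde g_J-g^*\|_\infty\le w_n^{s-k}.\tag{12}$$

Take $k=\kappa$. Apply case (ii) to the last step, with a compact set slightly larger than $\mathcal Y'$. The error of $\hat g_{\mathcal N}$ on $\mathcal Y'\times\mathcal X$ is then at most $C(\log n)^3w_n^{s-\kappa+\theta}$. This is at most $Cn^{-\alpha(\kappa)+\iota}$ when $\theta$ is close enough to $\kappa$. The exceptional event contributes $O(1/n)$ because $\hat g$ is bounded.

**Integrated bound.** Take $k=1$, $w=w_n$ and $\varepsilon=w^{s-1}$. Work on the event (12) and condition as in Section B.3.

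Since $|\partial_\eta|\le Cw^2$, bound (9) gives $|\Lambda_Q(G)|\le Cw^s\|\nabla G\|_2$. By the Riesz representation theorem, $\Lambda_Q=\mathcal E_Q(\cdot,v_Q)$ for some $v_Q$ with $\|\nabla v_Q\|_2\le Cw^s$. Equation (2) then gives
$$\Lambda_Q(G_{Q,z,i})=(\mathcal K\partial_iv_Q)(z),\qquad\text{where }(\mathcal Kf)(z)=\int K_zf.$$
Schur's test gives $\|\mathcal K\|_{\rm op}\le C$. The bias (10) therefore has $L^2$ norm at most $Cw^s$.

For the variance, take $f\in L^2(\mathcal Y)$ with mean zero and let $\mathcal Sf$ solve $\mathcal E_Q(\mathcal Sf,\zeta)=\int f\zeta$ for all $\zeta$. Then $\int fG_{Q,z,i}=(\mathcal K\partial_i\mathcal Sf)(z)$, so
$$\int\|G_{Q,z,i}\|_2^2\,dz=\|\mathcal K\partial_i\mathcal S\|_{\rm HS}^2.$$
If $f$ has cosine coefficients $f_{\mathbf j}$, the energy estimate gives $\|\nabla\mathcal Sf\|_2^2\le C\sum_{\mathbf j\ne0}|\mathbf j|^{-2}f_{\mathbf j}^2$. Also $\|\mathcal K\|_{\rm HS}^2\le Cw^{-p}$. Splitting the frequencies at $1/w$ gives
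$$\|\mathcal K\partial_i\mathcal S\|_{\rm HS}^2\le C\sum_{0<|\mathbf j|\le1/w}|\mathbf j|^{-2}+Cw^2\|\mathcal K\|_{\rm HS}^2\le Cw^{-\nu(1)}\log n.$$
By (6) and (11), the integrated variance is at most $Cw^{2s}\log n$. The final projection cannot increase the error, and the exceptional event contributes $O(1/n)$. ∎

### B.5 Smooth coefficients that concentrate gradients

The near-extremal solutions in Definition 2 have no controlled higher derivatives, so they cannot be used directly to perturb a smooth comparator. We extract one smooth building block from them and nest copies of it. Throughout this section $p\ge2$ and $\lambda>1$.

Let $\mathcal H$ be the closure of $\{\nabla\zeta:\zeta\in C_c^\infty\}$ in $L^2(\mathbb R^p;\mathbb R^p)$. For admissible $a$ on $\mathbb R^p$ and $F\in L^2$, define $R_aF\in\mathcal H$ by
$$\int aR_aF\cdot Z=\int F\cdot Z\qquad\text{for all }Z\in\mathcal H.$$
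The operator $R_a$ is self-adjoint and has norm at most $\lambda$. The definition gives
$$R_a-R_b=R_b(b-a)R_a=R_a(b-a)R_b.\tag{13}$$
Away from the support of $F$, the field $R_aF$ is the gradient of an $a$-solution. Hence
$$\|1_{B_R^c}R_a1_{B_r}\|_{\rm op}=\|1_{B_r}R_a1_{B_R^c}\|_{\rm op}\le\lambda M(r/R).\tag{14}$$

If $a-1$ has compact support and $e\in\mathbb R^p$, put $E_ae=e-R_a((a-1)e)$. This is the unique field in $e+\mathcal H$ that is the gradient of an $a$-solution on $\mathbb R^p$. By uniqueness,
$$E_be=E_ae-R_b\big((b-a)E_ae\big).\tag{15}$$
The components of $E_ae$ are harmonic on any open set where $a=1$.

**Lemma 8 (Building block).** There is $c_1>0$, depending only on $p$ and $\lambda$, with the following property. For every sufficiently small $r$ there are a unit vector $e$ and a smooth admissible $b$, equal to $1$ on $B_r\cup B_1^c$, such that $|E_be(0)|\ge c_1\Gamma(r)$.

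*Proof.* Write $M=M(r)$. All constants in this proof are independent of $r$, and we use the doubling bound of Proposition 1 freely.

**Step 1: a source in $B_r$ with a large distant field.** Choose an admissible $a$ and an $a$-solution $v$ in $B_2$ with $\|\nabla v\|_{B_2}=1$ and $\|\nabla v\|_{B_r}\ge cM$. Put $F=1_{B_r}\nabla v/\|\nabla v\|_{B_r}$ and $\nabla G=R_aF$. Normalise $v$ and $G$ to have mean zero on $B_2\setminus B_1$.

Let $\chi$ be a cutoff that equals $1$ on $B_1$ and is supported in $B_2$. Since $\int a\nabla v\cdot\nabla(\chi G)=0$, Poincaré's inequality on the annulus gives
$$\|\nabla v\|_{B_r}=\int a\nabla G\cdot\nabla(\chi v)=\int a(v\nabla G-G\nabla v)\cdot\nabla\chi\le C\|\nabla G\|_{B_1^c}.$$
Thus $\|1_{B_1^c}R_a1_{B_r}\|_{\rm op}\ge cM$.

By (13), changing $a$ only in $B_r$, or only in $B_1^c$, changes this norm by at most a constant factor. We may therefore assume that $a=1$ on $B_r\cup B_1^c$. Choose a new $F$ of unit norm, supported in $B_r$, such that $Z=R_aF$ satisfies
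$$\|Z\|_{B_1^c}\ge cM,\qquad\|Z\|_{B_{1/2}^c}\le CM.$$
The second bound follows from (14). Apply (F2) on balls of radius $1/4$ covering the unit sphere. This gives a fixed $\delta_0>0$ with $\|Z\|_{B_{1+\delta_0}^c}\ge cM$.

**Step 2: the field on a fixed annulus.** For each coordinate vector $e_i$, the field $E_ae_i-e_i$ has $L^2$ norm at most $C$ and is harmonic outside $B_1$. By the mean value property, there is a fixed $R_0\ge2$ such that $|E_ae_i-e_i|\le1/(2p)$ on $S=B_{2R_0}\setminus B_{R_0}$.

We claim that $\int_S|Z|\ge cM$. Restriction from $B_1^c$ to $B_{1+\delta_0}^c$ is a compact operator on square-integrable harmonic functions. Indeed, it multiplies the norm of the spherical harmonic component of degree $j$ by $(1+\delta_0)^{2-p/2-j}$. If the claim failed, a sequence of fields $Z/M$ would therefore have a non-zero harmonic limit on $\{|y|>1\}$ that vanishes on $S$. This contradicts analyticity.

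On $S$ we have $\sum_i|Z\cdot E_ae_i|\ge|Z|/2$. Hence some $e=e_i$ satisfies $\int_S|Z\cdot E_ae|\ge cM$.

**Step 3: excitation by a constant field.** Let $\sigma=1_S\operatorname{sign}(Z\cdot E_ae)$ and $a'=a+t\sigma$. This is admissible for small $t>0$. By (15), $\|E_{a'}e-E_ae\|_2\le Ct$. Using (15) with the two coefficients exchanged, and the self-adjointness of $R_a$, we get
$$\int F\cdot(E_ae-E_{a'}e)=t\int\sigma Z\cdot E_{a'}e\ge(ct-Ct^2)M.$$
Fix $t$ small. Then some $b\in\{a,a'\}$ satisfies $\|E_be\|_{B_r}\ge cM$.

We also have $\|E_be\|_{B_{2r}}\le M(2r)\|E_be\|_{B_1}\le CM$. By (F2), there is a fixed $\delta_1>0$ with $\|E_be\|_{B_{(1-\delta_1)r}}\ge cM$. Hence $|E_be(z)|\ge c\Gamma(r)$ at some $z\in B_{(1-\delta_1)r}$.

**Step 4: smoothing.** Mollifications of $b$ are admissible. When they are fine enough, they equal $1$ on $B(z,\delta_1r/2)$ and outside $B(z,2R_0+2)$. By (15) and dominated convergence, their fields converge to $E_be$ in $L^2$. By harmonicity they also converge at $z$.

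Take a sufficiently fine mollification, translate $z$ to the origin and shrink by the factor $2R_0+2$. This proves the lemma at the radius $r'=\delta_1r/(4R_0+4)$, because $\Gamma(r')\le C\Gamma(r)$. ∎

**Lemma 9 (Nested blocks).** Fix $\iota\in(0,\kappa)$. For every sufficiently small $w$ there are a smooth admissible $a$, equal to $1$ outside $B_1$, and a unit vector $e$ such that $U=E_ae$ satisfies
$$|U(0)|\ge cw^{\kappa+\iota-1},\qquad\|\nabla^qU\|_\infty\le C_qw^{\kappa-\iota-1-q},\qquad\|\nabla^qa\|_\infty\le C_qw^{-q}$$
for all integers $q\ge0$. The constants do not depend on $w$.

*Proof.* Take $(b,e,r)$ from Lemma 8 and write $\Gamma=\Gamma(r)$. There is $C_1$, independent of $r$, such that $[E_be]_1\le C_1$. Hence $[E_be]_r\le C_1\Gamma$. Put $C_2=2C_1/c_1+1$. Let $t_j=(\delta r)^j$, where $\delta\le1/2$ will be chosen independently of $r$.

We construct admissible coefficients $a_j$, equal to $1$ on $B_{t_j/\delta}\cup B_1^c$, whose fields $U_j=E_{a_j}e$ satisfy
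$$|U_j(0)|\ge(c_1\Gamma/2)^j,\qquad[U_j]_{t_j/\delta}\le C_2|U_j(0)|.\tag{16}$$
For $j=1$, take $a_1=b$.

Suppose that (16) holds for $j$. Rescale space so that $t_j=1$, and scale the field so that $e'=U_j(0)$ is a unit vector. Let $b'$ be the image of $b$ under a rotation taking $e$ to $e'$. Set $a_{j+1}=a_j+b'-1$. This is admissible, because $a_j-1$ and $b'-1$ have disjoint supports. By (15),
$$U_{j+1}-E_{b'}e'=(U_j-e')-R_{a_{j+1}}\big((b'-1)(U_j-e')\big)+(R_{b'}-R_{a_{j+1}})\big((b'-1)e'\big).$$

The field $U_j$ is harmonic on $B_{1/\delta}$, with root mean square at most $C_2$. Hence $|U_j-e'|\le CC_2\delta$ on $B_1$, which controls the first two terms. The function $a_{j+1}-b'$ vanishes on $B_{1/\delta}$. By (13) and (14), the third term has $L^2$ norm at most $CM(\delta)$. Since $M(\delta)\to0$ as $\delta\to0$, we can choose $\delta$, independently of $r$ and $j$, so that
$$[U_{j+1}-E_{b'}e']_1\le c_1/2.$$

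This difference is the gradient of a $b'$-solution in $B_1$. Its root mean square over $B_r$ is therefore at most $c_1\Gamma/2$. It is harmonic in $B_r$, so its value at $0$ obeys the same bound. Consequently
$$|U_{j+1}(0)|\ge c_1\Gamma/2,\qquad[U_{j+1}]_r\le(C_1+c_1/2)\Gamma\le C_2|U_{j+1}(0)|.$$
Undoing the scaling gives (16) for $j+1$.

By (1), we can now fix $r$ so small that $c_1\Gamma/2\ge(\delta r)^{\kappa+\iota-1}$. Given $w$, choose $j$ with $t_j\asymp w$ and set $a=a_j$. The first claim follows from (16). The third holds because $a-1$ is a sum of disjointly supported copies of the fixed smooth function $b-1$, all at scales at least $t_j$.

Finally, $\|U-e\|_2\le C$. By (1), the root mean square of $U$ on every ball of radius $w$ is at most $Cw^{\kappa-\iota-1}$. Interior Schauder estimates at scale $w$ give the second claim. ∎

### B.6 Proof of Theorem 4

Throughout, $X$ is uniform. We use Le Cam's two-point lemma and Assouad's lemma (Tsybakov, 2009, Chapter 2).

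**The exponent $\alpha(1)$.** Let $\rho\equiv1$, $\varepsilon=n^{-\alpha(1)}$ and $h\asymp\varepsilon^{1/\gamma}$. Take $w\asymp\varepsilon^{1/s}$ if $p\ge3$, and let $w$ be a small constant if $p\le2$. Partition $\mathcal Y\times\mathcal X$ into boxes with sides $w$ in $y$ and $h$ in $x$. On the box centred at $(y_j,x_j)$, add to the identity map either nothing or
$$c\,\varepsilon\,\psi\big((x-x_j)/h\big)\,(\nabla\chi)\big((y-y_j)/w\big).$$
Here $\psi$ and $\chi$ are fixed smooth functions supported inside the centred unit cubes, with $0\le\psi\le1$, $\psi(0)=1$ and $\nabla\chi(0)\ne0$. For $d=0$ take $\psi=1$.

For small $c$, all these maps belong to $\mathcal G$ and preserve each box. Switching one box changes the treated density only on that box, and by a factor $1+O(c\varepsilon/w)$. The Kullback–Leibler divergence between the two samples is thus at most
$$Cc^2n\varepsilon^2w^{p-2}h^d\le Cc^2.$$
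Assouad's lemma gives $R_n^{\rm int}\ge c'\varepsilon$. A single box centred at $(y_0,x_0)$ and Le Cam's lemma give $R_n^{\rm pt}\ge c'\varepsilon$. This completes the proof when $\nu(\kappa)=\nu(1)$.

**The exponent $\alpha(\kappa)$.** Otherwise $\nu(\kappa)=2-2\kappa>0$, so $p\ge2$ and $\lambda>1$. Fix $\iota'\in(0,\kappa)$ and write $\kappa_-=\kappa-\iota'$. Define $w$ and $h$ by
$$n=w^{-(2s+2-2\kappa_-+sd/\gamma)},\qquad h=w^{s/\gamma}.$$

Take $a$ and $U=\nabla v$ from Lemma 9, applied with $\iota'$. Outside $B_1$ the field $U$ is harmonic, and $\|U-e\|_2\le C$. After subtracting a constant, $v$ and its derivatives are therefore bounded on $B_3\setminus B_2$, uniformly in $w$. Multiply $v$ by a cutoff that equals $1$ on $B_2$ and is supported in $B_3$.

Now map $B_4$ onto a small fixed ball around $y_0$ inside $\mathcal Y$. Let $u$ be the transported cut-off solution. Let $\rho$ equal the transported coefficient on that ball, and a constant on the rest of $\mathcal Y$, chosen so that $\int\rho=1$. If the ball is small, this constant lies in $[1/\lambda,\lambda]$. We then have
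$$|\operatorname{div}(\rho\nabla u)|\le C,\qquad|\nabla u(y_0)|\ge cw^{\kappa+\iota'-1},\qquad\|\nabla u\|_{C^t}\le C_tw^{\kappa_--1-t}\quad(t\ge0).\tag{17}$$
Non-integer $t$ follows by interpolation. On the ball we also have $|\nabla^q\rho|\le C_qw^{-q}$.

Use this $\rho$ under both hypotheses, and compare
$$g_0(y|x)=y,\qquad g_1(y|x)=y+\tau\,\psi\big((x-x_0)/h\big)\nabla u(y),\qquad\tau=c_2w^{s+1-\kappa_-}.$$
By (17), the perturbation is bounded by $Cc_2h^\gamma$ and has $C^s$ norm in $y$ at most $Cc_2$. Hence $g_1\in\mathcal G$ for small $c_2$. Each $g_1(\cdot|x)$ is a diffeomorphism equal to the identity outside the ball, so it preserves the ball.

For $0\le t\le\tau$, Taylor expansion and (17) give
$$\rho(y+t\nabla u)\det(I+t\nabla^2u)=\rho(y)+t\operatorname{div}(\rho\nabla u)+O(\tau^2w^{2\kappa_--4})=\rho(y)+O(\tau).$$
The last step holds because $\tau w^{2\kappa_--4}=c_2w^{s-3+\kappa_-}\le1$ when $s\ge3$.

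By the change of variables formula, the ratio of the two treated densities is $1+O(\tau)$. It equals $1$ unless $|x-x_0|\le Ch$. The untreated laws coincide. The Kullback–Leibler divergence between the samples is therefore at most
$$Cnh^d\tau^2=Cc_2^2.$$
On the other hand, (17) gives $|g_1(y_0|x_0)-g_0(y_0|x_0)|\ge cw^{s+2\iota'}$. Le Cam's lemma yields
$$R_n^{\rm pt}\ge c\,n^{-(s+2\iota')/(2s+2-2\kappa_-+sd/\gamma)}.$$
As $\iota'\downarrow0$, the exponent tends to $\alpha(\kappa)$. Choosing $\iota'$ small in terms of $\iota$ completes the proof. ∎
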